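\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Exact Minimax Rates for Label Shift Adaptation\\ under the Cross-Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In label shift adaptation, the conditional class probabilities of a target domain are learned from $n_p$ labeled source samples and $n_q$ unlabeled target samples. Wen, Betken and Hang bounded the excess cross-entropy risk of this task up to factors $n_p^{\xi}$ and $\log n_q$. Their bound holds for H\"older exponents $\alpha\le1$, under conditions on the feature distribution and on the estimator itself. We determine the minimax risk up to constant factors, for every $\alpha>0$ and without these conditions. Our rate is also sharp in two quantities that their bound absorbs into its constant: the degree $\sigma$ of linear independence of the classes and the smallest target class probability $\tau$. It equals $r(n_p)+\delta^2/(\tau+\delta)$, where $r(n_p)$ is the rate in the source domain, which we identify exactly, and $\delta$ is an explicit function of $n_p$, $n_q$ and $\sigma$ with three regimes. In particular, rare target classes slow the rate $n_q^{-1}$ down to $(n_p\wedge n_q)^{-1/2}$, and adaptation remains possible when $\sigma$ is polynomially smaller than the minimax error in the source domain.
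\end{abstract}

\section{Introduction}

A classifier is often deployed on a population whose class frequencies differ from those of its training data. If the law of the features within each class is unchanged, one speaks of \emph{label shift} \cite{SLD}. The usual remedy is to estimate the source conditional probability $p(y|x)$, estimate the class probability ratio $q(y)/p(y)$ from unlabeled target data, and reweight the first estimate by the second. The ratio can be obtained from kernel means \cite{ZSMW,INS}, confusion matrices \cite{LWS} or the likelihood \cite{SLD,GWBL}.

Wen, Betken and Hang \cite{WBH} analyzed the whole procedure under the cross-entropy (CE) loss; see also their later work \cite{WBH25}. Let $p(y|x)$ be $\alpha$-H\"older on a $d$-dimensional domain with $\alpha\le1$, and let it satisfy a small value bound with exponent $\beta$. Their Theorem~3 bounds the excess target risk of their algorithm CPMKM by a multiple of
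\begin{equation}\label{eq:old}
n_p^{-\frac{(1+\beta\wedge1)\alpha}{(1+\beta\wedge1)\alpha+d}+\xi}+\frac{\log n_q}{n_q},\qquad \xi>0 .
\end{equation}
The constant in \eqref{eq:old} depends on how well the classes can be told apart and on how rare they are in the target domain. The bound therefore leaves open how these two difficulties affect the risk. We settle this question and close the remaining gaps in the rate. Our contributions are the following.

\textit{(i)} Let $\sigma$ be a lower bound on the smallest eigenvalue of $\E_P[p(\cdot|X)p(\cdot|X)^\top]$, let $\tau\ge0$ be a lower bound on the target class probabilities, and let $n:=n_p\wedge n_q$. For all $\alpha>0$ and $\beta\ge0$, we prove that the minimax excess CE risk in the target domain is of order
\begin{equation}\label{eq:main}
r(n_p)+\frac{\delta^2}{\tau+\delta},
\end{equation}
with constants free of $n_p,n_q,\sigma,\tau$. Here
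\begin{equation}\label{eq:r}
r(n_p):=n_p^{-\frac{(1+\beta\wedge1)\alpha}{(1+\beta\wedge1)\alpha+d}}\cdot
\begin{cases}(\log (en_p))^{\frac{d}{2\alpha+d}},&\beta=1,\\ 1,&\beta\ne1,\end{cases}
\end{equation}
\begin{equation}\label{eq:delta}
\delta^2:=1\wedge\Bigl(\frac1{\sigma n}+\frac1{\sigma^{2+d/(2\alpha)}\,n_p\,n}+\frac1{\sigma^{2+d/\alpha}\,n_p^2\,n_q}\Bigr).
\end{equation}

\textit{(ii)} For a fixed pair of distributions we improve \eqref{eq:old} at its own confidence level. The first term becomes $r(n_p)$, and the strong density, marginal ratio and regularity assumptions of \cite{WBH} are not needed.

\textit{(iii)} The rates are attained by a predictor different from CPMKM. Its ratio estimate does not use an estimate of $p(y|x)$, which is why it still works when $\sigma\ll r(n_p)$.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:method} constructs the predictor. Section~\ref{sec:results} states the theorems and relates them to earlier work. Section~\ref{sec:error} gives the error analysis, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:conclusion} concludes.

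\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[M]$ with $M\ge2$. The source and target distributions on $\mathcal X\times\mathcal Y$ are $P$ and $Q$, with class probabilities $p(y)$ and $q(y)$. We write $\mu:=P_X$ and $\eta(x):=(p(y|x))_{y\in[M]}\in\Delta^{M-1}$. The Euclidean norm is $|\cdot|$, the norm of $L_2(\mu)$ is $\|\cdot\|$, the standard basis vectors are $e_y$, and $\one$ is the all-ones vector. For $v\in\mathbb R^M$ put
\[
g_v:=v^\top\eta,\qquad \Sigma:=\int\eta\eta^\top d\mu,\qquad\text{so that } \|g_v\|^2=v^\top\Sigma v .
\]
Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $M$, $d$ and the parameters $p_0,\alpha,L,\beta,c_\beta$ introduced below.

For $a\ge0$ and $b>0$ let $\varphi(a,b):=a\log(a/b)-a+b$, so that $0\le\varphi(a,b)\le(a-b)^2/b$. For vectors $a\ge0$ and $b>0$ with coordinate sums $\bar a$ and $\bar b$, direct expansion gives
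\begin{equation}\label{eq:chain}
\bar a\,\KL(a/\bar a\,\|\,b/\bar b)=\sum_y\varphi(a_y,b_y)-\varphi(\bar a,\bar b)\le\sum_y\varphi(a_y,b_y).
\end{equation}

\subsection{Label Shift Adaptation}

We observe $n_p$ i.i.d.\ pairs from $P$ and, independently, $n_q$ i.i.d.\ features from $Q_X$.

\begin{assumption}[Label shift]\label{ass:shift}
The law of $X$ given $Y=y$ is the same under $P$ and $Q$, and $p(y)\ge p_0>0$ for all $y$.
\end{assumption}

The ratio $w_y:=q(y)/p(y)$ then lies in $[0,1/p_0]$, and
\begin{equation}\label{eq:shift}
Q_X=g_w\,\mu\le\mu/p_0,\qquad q(y|x)=w_y\eta_y(x)/g_w(x).
\end{equation}
The excess CE risks of a predictor $f:\mathcal X\to\Delta^{M-1}$ are
\[
\Ex_P(f)=\int\KL(\eta(x)\|f(x))\,d\mu(x),\qquad \Ex_Q(f)=\int\KL(q(\cdot|x)\|f(x))\,dQ_X(x).
\]

\begin{assumption}\label{ass:eta}
Let $\alpha>0$, $\beta\ge0$ and $\ell:=\lceil\alpha\rceil-1$. For every $y$:
\begin{enumerate}
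\item[(i)] \textbf{[H\"older smoothness]} The partial derivatives of $\eta_y$ up to order $\ell$ are bounded by $L$, and those of order $\ell$ are $(\alpha-\ell)$-H\"older with constant $L$.
\item[(ii)] \textbf{[Small value bound]} $\mu(\eta_y\le t)\le c_\beta t^\beta$ for all $t\in(0,1]$.
\end{enumerate}
\end{assumption}

For $\alpha\le1$ this is Assumption~2 of \cite{WBH}. Part (ii) comes from \cite{BS} and is vacuous for $\beta=0$. Nothing else is assumed about $\mu$, which need not have a density. By (i) there is a constant $c_T\ge1$ such that, on any cube of side $h$, the degree-$\ell$ Taylor polynomial of $\eta$ at a corner is within Euclidean distance $c_Th^\alpha$ of $\eta$.

For $\sigma\in(0,1]$ and $\tau\in[0,1]$, let $\mathcal T(\sigma,\tau)$ be the set of pairs $(P,Q)$ that satisfy Assumptions~\ref{ass:shift} and~\ref{ass:eta} together with
\[
\lambda_{\min}(\Sigma)\ge\sigma,\qquad \min_y q(y)\ge\tau .
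\]
The matrix $\Sigma$ is nonsingular exactly when the class-conditional laws are linearly independent, which is Assumption~4 of \cite{WBH}.

\section{Methodology}\label{sec:method}

\subsection{Barrier-Regularized Likelihood for Conditional Probability Estimation}\label{sec:etahat}

Partition $\mathcal X$ into cubes of side $h$, where $1/h:=\lceil(n_p\,r(n_p))^{1/d}\rceil$. For a cube $C$, let $\mathcal K_C$ be the set of polynomial maps $C\to\Delta^{M-1}$ of degree at most $\ell$. It is a convex body in the affine space $\{\sum_yf_y\equiv1\}$, whose dimension we denote by $D_0$. It has a $\vartheta$-self-concordant barrier $R_C$ with $\vartheta\lesssim D_0$ \cite[Theorem~2.5.1]{NN}. On $C$ we set
\begin{equation}\label{eq:etahat}
\widehat\eta:=\operatorname*{arg\,min}_{f\in\operatorname{int}\mathcal K_C}\ \sum_{i:X_i\in C}-\log f_{Y_i}(X_i)+4R_C(f).
\end{equation}

\subsection{Matching with a Data-Dependent Kernel}\label{sec:what}

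Fix an integer $J\ge0$ and an odd integer $B$, and put $k:=2^{Jd}$. Split the data into $B$ disjoint blocks. Each block consists of three source samples of size $m_p:=\lfloor n_p/(3B)\rfloor$ and two target samples of size $m_q:=\lfloor n_q/(2B)\rfloor$. We describe the estimate computed from one block.

Let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$. For $C\in\mathcal D_j$, let $\psi_C$ be $1_C$ times the vector of all monomials of degree at most $\ell$, in the coordinates that map $C$ onto the unit cube. Its entries lie in $[0,1]$, and one of them is $1_C$. Stack the $\psi_C$ of all levels $0\le j\le J$ into a vector $\Psi$, whose dimension is $\lesssim k$. Put
\[
s_j:=\bigl(1+\min\{j,J-j\}\bigr)^2,\qquad \lambda_j:=s_j\,4^{\alpha(J-j)} .
\]
The first source sample and the first target sample are \emph{pilot} samples, with empirical feature laws $\widehat\mu$ and $\widehat Q$. They define a positive definite matrix $A$ as follows.
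\begin{itemize}
\item \emph{Dense case} ($d\le4\alpha$ or $k\le m_p$). Let $A:=A_0+\int\Psi\Psi^\top d\widehat\mu$, where $A_0$ is diagonal with entry $s_j/m_p$ on all coordinates of level $j$.
\item \emph{Sparse case} ($d>4\alpha$ and $k>m_p$). Let $A$ be diagonal with entry
$a_C:=(2^{-jd}+\widehat\mu(C)+\widehat Q(C))/\lambda_j$ on all coordinates of $C\in\mathcal D_j$.
\end{itemize}
Let $\Phi:=A^{-1/2}\Psi$. Let $\widehat U$ and $\widehat U'$ be the averages of $\Phi(X)e_Y^\top$ over the second and third source samples, and let $\widehat t$ be the average of $\Phi(X)$ over the second target sample. The block estimate is a measurable choice of
\begin{equation}\label{eq:block}
\widehat w^\circ\in\operatorname*{arg\,min}_{u\in[0,1/p_0]^M}\ \langle\widehat Uu-\widehat t,\ \widehat U'u-\widehat t\,\rangle .
\end{equation}
Finally, $\widehat w$ is the coordinatewise median of the $B$ block estimates. If $m_pm_q=0$, we set $\widehat w:=\one$.

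\subsection{The Predictor for the Target Domain}

Let $J_\sigma$ be the smallest integer with $c_T2^{-J_\sigma\alpha}\le\sqrt\sigma/2$, so that $2^{J_\sigma d}\asymp\sigma^{-d/(2\alpha)}$. With $J=J_\sigma$, $B=13$ and $\delta$ from \eqref{eq:delta}, define
\begin{equation}\label{eq:qhat}
\widehat q(y|x):=\frac{(\widehat w_y+\delta)\,\widehat\eta_y(x)}{\sum_{y'}(\widehat w_{y'}+\delta)\,\widehat\eta_{y'}(x)} .
\end{equation}
Adding $\delta$ guards against underestimating a rare class. The predictor does not depend on $\tau$.

\section{Theoretical Results}\label{sec:results}

The upper bounds hold for all parameter values. For the lower bounds the class must be rich enough, so there we assume that $L$, $c_\beta$ and $1/p_0$ exceed a constant depending on $(M,d,\alpha,\beta)$.

\subsection{Convergence Rates in the Source Domain}\label{sec:ratesP}

\begin{theorem}\label{thm:upperP}
Under Assumption~\ref{ass:eta}, the estimator \eqref{eq:etahat} satisfies $\E\,\Ex_P(\widehat\eta)\lesssim r(n_p)$.
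\end{theorem}

\begin{theorem}\label{thm:lowerP}
There are constants $c,\sigma_0>0$ with the following property. For every predictor $\widehat f$ built from the source sample and from exact knowledge of $\mu$, there is a $P$ with $(P,P)\in\mathcal T(\sigma_0,1/(2M))$ and $\PP(\Ex_P(\widehat f)\ge c\,r(n_p))\ge1/8$.
\end{theorem}

\subsection{Convergence Rates in the Target Domain}\label{sec:ratesQ}

The next two theorems are our main result. Together they show that \eqref{eq:main} is the minimax rate, both in expectation and at constant confidence.

\begin{theorem}\label{thm:upperQ}
For all $n_p,n_q\ge1$, $\sigma\in(0,1]$ and $\tau\in[0,1]$, the predictor \eqref{eq:qhat} satisfies
\[
\sup_{(P,Q)\in\mathcal T(\sigma,\tau)}\E\,\Ex_Q(\widehat q)\lesssim r(n_p)+\frac{\delta^2}{\tau+\delta}.
\]
\end{theorem}

\begin{theorem}\label{thm:lowerQ}
There are constants $c,\sigma_0>0$ such that for all $n_p,n_q\ge1$, $\sigma\in(0,\sigma_0]$ and $\tau\in[0,1/(8M)]$, every predictor $\widehat f$ built from the two samples satisfies
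\[
\sup_{(P,Q)\in\mathcal T(\sigma,\tau)}\PP\Bigl(\Ex_Q(\widehat f)\ge c\Bigl(r(n_p)+\frac{\delta^2}{\tau+\delta}\Bigr)\Bigr)\ge\frac18 .
\]
\end{theorem}

Theorem~3 of \cite{WBH} is a high-probability statement about one fixed pair. The next result has the same form. Its predictor uses neither $\sigma$ nor $\tau$, and some $q(y)$ may be zero.

\begin{theorem}\label{thm:fixed}
Let $(P,Q)$ satisfy Assumptions~\ref{ass:shift} and~\ref{ass:eta} with $\alpha\le1$, and let $\Sigma$ be nonsingular. There are $c_*$ and $n_*$, depending on $(P,Q)$, such that for $n\ge n_*$ and $1\le t\le\log(2n)$, a predictor $\check q$ that uses only the data and $(\alpha,\beta,p_0,t)$ satisfies
\[
\Ex_Q(\check q)\le c_*\bigl(r(n_p)+t/n_q\bigr)
\]
with probability at least $1-e^{-t}-1/(2n_p)$.
\end{theorem}

The choice $t=\log(2n)$ gives the confidence level $1-1/n_p-1/n_q$ of \cite{WBH}.

\subsection{Comments and Discussions}

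\subsubsection{Comments on Convergence Rates for Conditional Probability Estimation}

The polynomial exponent in \eqref{eq:r} is known. Bos and Schmidt-Hieber \cite{BS} obtained it for a truncated CE risk up to logarithmic factors. For $\alpha\le1$, \cite{WBH} obtained it for the CE risk up to $n_p^\xi$, with a purely polynomial lower bound. Theorems~\ref{thm:upperP} and~\ref{thm:lowerP} show that no extra factor is needed when $\beta\ne1$, and that the factor $(\log n_p)^{d/(2\alpha+d)}$ is unavoidable when $\beta=1$. Self-concordant barriers were used for the logarithmic loss in sequential prediction in \cite{RS}, and our stability argument is in the spirit of \cite{KL}.

\subsubsection{Comments on Convergence Rates for Label Shift Adaptation}

For fixed $\sigma$ and $\tau>0$, the rate \eqref{eq:main} is $r(n_p)+1/n_q$. A decomposition of this type for binary classification under the $0$--$1$ loss is due to Maity, Sun and Banerjee \cite{MSB}.

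For fixed $\sigma$ and $\tau=0$, the rate is $r(n_p)+(n_p\wedge n_q)^{-1/2}$. Hence a bound of the form \eqref{eq:old} cannot hold uniformly over the target class probabilities, whatever the algorithm.

Now let $n_p=n_q=n$ and let $\sigma$ decrease with $n$. By Theorems~\ref{thm:upperQ} and~\ref{thm:lowerQ}, the minimax risk tends to zero if and only if
\[
\sigma\gg n^{-\frac{4\alpha}{4\alpha+d}}\quad(d\le4\alpha),\qquad\qquad \sigma\gg n^{-\frac{3\alpha}{2\alpha+d}}\quad(d>4\alpha).
\]
Both thresholds are polynomially smaller than $r(n)$. By comparison, the proof in \cite{WBH} multiplies the source error by $\sigma^{-2}$, so it requires at least $\sigma\gg\sqrt{r(n)}$.

\subsubsection{Comparison with Matching and Testing Methods}

The criterion \eqref{eq:block} is a debiased form of kernel mean matching \cite{ZSMW}. The error bounds of \cite{INS,LWS,GWBL} depend on the conditioning of a given kernel or classifier, and \cite{VIS} gives a parametric lower bound at fixed separation. Our bound depends only on the intrinsic quantity $\sigma$.

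The closest precedents for \eqref{eq:delta} are in testing. Gerber and Polyanskiy \cite{GP} found the sample sizes needed to decide which of two unknown laws generated a third sample. For two classes, the boundary $\delta\asymp1$ parallels their trade-off on an alphabet of size $\sigma^{-d/(2\alpha)}$, including its additional phase for unbounded distributions. Gerber, Jiang, Polyanskiy and Sun \cite{GJPS} test a two-component mixture weight, with a fixed kernel and bounded densities. The first two terms of \eqref{eq:delta} correspond to their upper bound; they leave the optimal dependence on the weight open. Here there are $M$ classes, only $\eta$ is smooth, $\mu$ is arbitrary, and $Q_X$ may miss part of the support of $\mu$.

We also borrow several devices. Whitening a kernel by an empirical covariance appears in \cite{HBM,HSL}, and damping heavy cells by pilot counts is the flattening of \cite{DK}. The exchangeability argument in Lemma~\ref{lem:kernel} follows \cite{MR}. Hiding a signal behind heavy atoms is standard in lower bounds for closeness testing \cite{CDVV,DK}.

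\section{Error Analysis}\label{sec:error}

\subsection{Error Analysis in the Source Domain}\label{sec:errP}

Put $b:=h^\alpha$. Let $I(b)$ equal $b^{\beta-1}$, $\log(e/b)$ or $1$ according as $\beta<1$, $\beta=1$ or $\beta>1$. The choice of $h$ gives
\begin{equation}\label{eq:balance}
b^2I(b)\asymp h^{-d}/n_p\asymp r(n_p).
\end{equation}
Let $\mathcal F$ be the set of predictors whose restriction to each cube $C$ of Section~\ref{sec:etahat} lies in $\mathcal K_C$.

\begin{proposition}[Approximation error]\label{prop:approx}
Under Assumption~\ref{ass:eta}, $\inf_{f\in\mathcal F}\Ex_P(f)\lesssim b^2I(b)$.
\end{proposition}

\begin{proposition}[Sample error]\label{prop:oracle}
For every $P$,
\[
\E\,\Ex_P(\widehat\eta)\le\inf_{f\in\mathcal F}\Ex_P(f)+(5D_0+4\vartheta)\,\frac{h^{-d}}{n_p+1}.
\]
\end{proposition}

\subsection{Error Analysis for Class Probability Ratio Estimation}\label{sec:errw}

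For $m:=m_p\wedge m_q\ge1$ put
\[
\delta_k^2:=\frac1{\sigma m}+\frac{k}{\sigma^2m_pm}+\frac{k^2}{\sigma^2m_p^2m_q}.
\]

\begin{proposition}\label{prop:ratio}
Let $(P,Q)\in\mathcal T(\sigma,0)$. Suppose either that $J=J_\sigma$, or that $J\ge J_\sigma$ and $k\le m_p$. There is a constant $c_1$ such that for all $u\ge1$,
\[
\PP\bigl(|\widehat w-w|>c_1u^2(1\wedge\delta_k)\bigr)\le2^Bu^{-B/2}.
\]
\end{proposition}

\subsection{Error Analysis in the Target Domain}\label{sec:errQ}

The following deterministic inequality needs no lower bound on the normalizing sums. It replaces the marginal ratio and regularity assumptions of \cite{WBH}.

\begin{proposition}\label{prop:transfer}
Let Assumption~\ref{ass:shift} hold. For a positive predictor $f$ and $\widetilde w\in(0,\infty)^M$, let $\widetilde q(y|x):=\widetilde w_yf_y(x)/\widetilde w^\top f(x)$. Then
\[
\Ex_Q(\widetilde q)\le(1+1/p_0)\,\Ex_P(f)+\sum_y\varphi(w_y,\widetilde w_y)+\tfrac12|\widetilde w-w|^2 .
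\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:errP}}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $b':=c_Tb$, and let $\pi$ be the Taylor polynomial of $\eta$ on a cube $C$. Its coordinates sum to one, and $\eta_y+b'\le\pi_y+2b'\le\eta_y+3b'$ on $C$. Hence $f:=(\pi+2b'\one)/(1+2Mb')$ belongs to $\mathcal K_C$, and \eqref{eq:chain} gives
\[
\KL(\eta\|f)\le\sum_y\varphi(\eta_y,\pi_y+2b')\lesssim\sum_y\frac{b^2}{\eta_y+b}.
\]
By Fubini's theorem and the small value bound,
\[
\int\frac{d\mu}{\eta_y+b}=\int_0^\infty\frac{\mu(\eta_y\le t)}{(t+b)^2}\,dt\le1+c_\beta\int_0^1\frac{t^\beta\,dt}{(t+b)^2}\lesssim I(b).\qedhere
\]
\end{proof}

For the next proof we recall three facts \cite[Theorems 4.1.5, 4.2.4 and 4.1.13]{Nes}. Let $R$ be a $\vartheta$-self-concordant barrier of a convex body $\mathcal K$, and let $f\in\operatorname{int}\mathcal K$.
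\begin{enumerate}
\item[(S1)] If $u^\top\nabla^2R(f)u<1$, then $f\pm u\in\mathcal K$.
\item[(S2)] $\langle\nabla R(f),f'-f\rangle\le\vartheta$ for all $f'\in\mathcal K$.
\item[(S3)] Let $F$ be standard self-concordant with $H:=\nabla^2F(f)\succ0$ and $\varrho^2:=\nabla F(f)^\top H^{-1}\nabla F(f)<1$. Then its minimizer $f_F$ satisfies $|H^{1/2}(f_F-f)|\le\varrho/(1-\varrho)$.
\end{enumerate}
The sum of $4R$ and negative logarithms of positive affine functions is standard self-concordant.

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Fix a cube $C$ with $\mu(C)>0$, and condition on the number $N$ of sample points in it. These points are i.i.d.\ from $P(\cdot\,|X\in C)$. Add one more such point and write $l_i(f):=-\log f_{Y_i}(X_i)$ for $i\le N+1$. Let $\bar f$ minimize $F:=\sum_il_i+4R_C$, and let $\bar f_i$ minimize $F-l_i$. Thus $\bar f_{N+1}=\widehat\eta$ on $C$.

Since $\nabla F(\bar f)=0$, convexity and (S2) give
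\begin{equation}\label{eq:gap}
\sum_il_i(\bar f)\le\sum_il_i(f)+4\vartheta\qquad\text{for all }f\in\mathcal K_C .
\end{equation}
Let $\gamma_i:=\nabla l_i(\bar f)$. Then $\gamma_i^\top u=-u_{Y_i}(X_i)/\bar f_{Y_i}(X_i)$ and $\nabla^2l_i(\bar f)=\gamma_i\gamma_i^\top$. By (S1), $\gamma_i\gamma_i^\top\preceq\nabla^2R_C(\bar f)$. So $H:=\nabla^2F(\bar f)$ and $H_i:=H-\gamma_i\gamma_i^\top$ satisfy $H_i\succeq4\gamma_i\gamma_i^\top$ and $H\preceq\frac54H_i$. For $\varrho_i^2:=\gamma_i^\top H_i^{-1}\gamma_i$ this yields
\[
\varrho_i^2\le\tfrac14,\qquad\sum_i\varrho_i^2\le\tfrac54\operatorname{tr}\Bigl(H^{-1}\sum_i\gamma_i\gamma_i^\top\Bigr)\le\tfrac54D_0 .
\]
The gradient of $F-l_i$ at $\bar f$ is $-\gamma_i$, so (S3) gives $|\gamma_i^\top(\bar f_i-\bar f)|\le2\varrho_i^2\le\frac12$. Therefore
\[
l_i(\bar f_i)-l_i(\bar f)=-\log\bigl(1-\gamma_i^\top(\bar f_i-\bar f)\bigr)\le4\varrho_i^2 .
\]
Sum over $i$ and use \eqref{eq:gap} and exchangeability. For every $f\in\mathcal K_C$ we get
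\[
\E[l_{N+1}(\widehat\eta)\,|\,N]\le\E[l_{N+1}(f)\,|\,N]+\frac{5D_0+4\vartheta}{N+1}.
\]
Since $N$ is binomial, $\mu(C)\,\E(N+1)^{-1}\le(n_p+1)^{-1}$. Multiplying by $\mu(C)$ and summing over the $h^{-d}$ cubes completes the proof.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:ratesP}}

Theorem~\ref{thm:upperP} follows from Propositions~\ref{prop:approx} and~\ref{prop:oracle} and from \eqref{eq:balance}.

\begin{proof}[Proof of Theorem~\ref{thm:lowerP}]
A predictor can ignore data, so we may assume that $n_p$ is large. In particular $b\le1/16$. Define heights $t_l$ and masses $\pi_l$ for $l\in[\Lambda]$ by
\[
\begin{array}{lll}
\beta<1:&\Lambda=1,& t_1=b,\quad\pi_1=b^\beta;\\
\beta=1:&\Lambda=\lfloor\frac12\log_2(1/b)\rfloor,& t_l=\pi_l=2^lb\le\sqrt b;\\
\beta>1:&\Lambda=1,& t_1=1/4,\quad\pi_1=1.
\end{array}
\]
In each case $b\le t_l\le1/4$, $\sum_l\pi_l\le1$ and $\Lambda\pi_l/t_l\asymp I(b)$.

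\emph{Construction.} Let $W_l$ be the set of $x\in[0,\frac12]^d$ whose first coordinate lies in $[\frac{2l-1}{4\Lambda},\frac{2l}{4\Lambda}]$. Choose points $x_1,\dots,x_K$ of $h\mathbb Z^d$, with $K\asymp h^{-d}$ and exactly $K/\Lambda$ of them in each $W_l$. Take smooth functions $\phi_l$ with values in $[0,1]$ and disjoint supports, equal to one on $W_l$, with $j$-th derivatives $\lesssim\Lambda^j$. Let $\chi$ be a smooth bump with values in $[0,1]$, $\chi(0)=1$ and support in the ball of radius $1/3$. For $\varepsilon\in\{0,1\}^K$ set
\[
f_\varepsilon(x):=\sum_lt_l\phi_l(x)+b\sum_i\varepsilon_i\chi\bigl((x-x_i)/h\bigr)\in[0,\tfrac12].
\]
Its H\"older norm is $\lesssim1$, because $t_l\Lambda^{\ell+1}\lesssim1$ and $b=h^\alpha$. On $[0,\frac12]^d$ let $\eta_1:=f_\varepsilon$ and $\eta_y:=(1-f_\varepsilon)/(M-1)$ for $y\ge2$. At fixed distinct points $z_1,\dots,z_M\in[\frac34,1]^d$ let $\eta(z_y):=(\one+e_y)/(M+1)$, and interpolate with a fixed smooth partition of unity. Let $\mu$ give mass $c'\pi_l\Lambda/K$ to each $x_i\in W_l$, where $c'\le1/2$, and divide the remaining mass equally among the $z_y$. The law $\mu$ does not depend on $\varepsilon$.

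\emph{Verification of the assumptions.} Smoothness holds for large $L$. The points $z_y$ ensure $p(y)\ge1/(2M)$ and $\lambda_{\min}(\Sigma)\ge1/(2M(M+1)^2)$. For $t<1/(2M)$ we have $\mu(\eta_y\le t)\le\sum_{l:t_l\le t}\pi_l\lesssim t^\beta$. For larger $t$ the small value bound holds once $c_\beta\ge(2M)^\beta$.

\emph{Reduction to testing.} We use Assouad's argument. If two vectors $\varepsilon$ differ only at a point of $W_l$, the KL divergence between the laws of the sample is
\[
\lesssim n_p\,\frac{c'\pi_l\Lambda}{K}\,\frac{b^2}{t_l}\asymp c'\,\frac{n_pb^2I(b)}K\asymp c' .
\]
Fix $c'$ so small that their total variation distance is at most $1/2$. Let $\widehat\varepsilon_i\in\{0,1\}$ make $(t_l+b\widehat\varepsilon_i)^{1/2}$ closest to $\widehat f_1(x_i)^{1/2}$. Under the uniform prior on $\varepsilon$, each $\widehat\varepsilon_i$ is wrong with probability at least $1/4$. So at least $K/8$ of them are wrong with probability at least $1/8$. The KL divergence dominates the squared Hellinger distance, and $(\sqrt{t_l+b}-\sqrt{t_l})^2\ge b^2/(8t_l)$. Each error therefore contributes $\gtrsim b^2I(b)/K$ to $\Ex_P(\widehat f)$, and \eqref{eq:balance} gives the claim.
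\end{proof}

\subsection{Proofs Related to Section \ref{sec:errw}}

Since $|\widehat w-w|\lesssim1$, we may assume $\delta_k\le1$ throughout this subsection. Then
\begin{equation}\label{eq:nontrivial}
\sqrt k\le\sigma m_p .
\end{equation}
Let $\kappa(x,x'):=\langle\Phi(x),\Phi(x')\rangle$, and let $T$ be the integral operator on $L_2(\mu)$ with kernel $\kappa$. Put
\[
U:=\int\Phi\,\eta^\top d\mu,\qquad S(v):=|Uv|^2=\int g_v\,Tg_v\,d\mu,\qquad P_y:=\eta_y\mu,\qquad V_{yy'}^2:=\iint\kappa^2\,dP_y\,dP_{y'},
\]
and $V^2:=k+k^2/(m_p\vee m_q)$. The next lemma collects all the properties of the kernel that we need.

\begin{lemma}\label{lem:kernel}
Under the conditions of Proposition~\ref{prop:ratio} and \eqref{eq:nontrivial}, there is a function $\Gamma\ge1$ of the pilot samples, with $\E\Gamma\lesssim1$, such that for all $v\in\mathbb R^M$:
\begin{enumerate}
\item[(a)] $\|g_v\|^2\le\Gamma S(v)$;
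\item[(b)] $\|Tg_v\|^2\le\Gamma^2\bigl(1+k/(\sigma m_p)\bigr)S(v)$;
\item[(c)] $\iint\kappa^2\,d\mu\,dQ_X\le\Gamma V^2$;
\item[(d)] if $w+v\in[0,1/p_0]^M$, then $|v_yv_{y'}|\,V_{yy'}\le\sqrt\Gamma\,|v|\bigl(V+\sqrt{kS(v)}\bigr)$ for all $y,y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find such a variable for each item and add them up.

Let $\eta^{(j)}$ be the piecewise Taylor approximation of $\eta$ on $\mathcal D_j$, and let $\bar g_v:=v^\top\eta^{(J)}$. Write $\eta^{(J)}=\eta^{(0)}+\sum_{j=1}^J(\eta^{(j)}-\eta^{(j-1)})$. On each $C\in\mathcal D_j$, the $j$-th term is a polynomial of size $\lesssim2^{-j\alpha}$. By equivalence of norms on polynomials, $\bar g_v=\theta^\top\Psi$ for a vector $\theta$ whose blocks satisfy
\begin{equation}\label{eq:coef}
|\theta_C|\lesssim2^{-j\alpha}|v|,\qquad C\in\mathcal D_j .
\end{equation}
As $J\ge J_\sigma$, we have $\|g_v-\bar g_v\|\le\sqrt\sigma|v|/2\le\|g_v\|/2$. With $z_v:=\int\Psi g_v\,d\mu$ we have $S(v)=z_v^\top A^{-1}z_v$ and $\theta^\top z_v=\int\bar g_vg_v\,d\mu\ge\|g_v\|^2/2$. The Cauchy--Schwarz inequality gives
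\begin{equation}\label{eq:dual}
\|g_v\|^4\le4\,(\theta^\top A\theta)\,S(v).
\end{equation}
So (a) follows from a bound $\theta^\top A\theta\le\Gamma\|g_v\|^2/4$.

\medskip\noindent\emph{Dense case.} Here $k\lesssim m_p$. Indeed, if $k>m_p$, then $J=J_\sigma$ and $d\le4\alpha$. Hence $\sigma^2\asymp k^{-4\alpha/d}\le1/k$, and \eqref{eq:nontrivial} gives $k^2\lesssim m_p^2$.

By \eqref{eq:coef}, $\theta^\top A_0\theta\lesssim|v|^2m_p^{-1}\sum_js_j2^{j(d-2\alpha)}$. If $d>2\alpha$, the sum is $\lesssim k4^{-J\alpha}\lesssim\sigma m_p$. Otherwise it is at most $(J+1)^3\lesssim\sqrt k\le\sigma m_p$. In both cases $\theta^\top A_0\theta\lesssim\sigma|v|^2\le\|g_v\|^2$. Choose $v^1,\dots,v^M$ such that the $g_{v^i}$ are orthonormal in $L_2(\mu)$. By linearity and Cauchy--Schwarz,
\[
\int\bar g_v^2\,d\widehat\mu\le\|g_v\|^2\sum_i\int\bar g_{v^i}^2\,d\widehat\mu ,
\]
and the last sum has mean at most $9M/4$. This proves (a).

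Draw one more point $X\sim\mu$ and let $A_+:=A+\Psi(X)\Psi(X)^\top/m_p$. For all $x$ we have $\Psi(x)^\top A^{-1}\Psi(x)\le\Psi(x)^\top A_0^{-1}\Psi(x)\lesssim m_p\sum_js_j^{-1}\lesssim m_p$. By the Sherman--Morrison formula, $A^{-1}\Psi(X)$ is therefore a bounded scalar multiple of $A_+^{-1}\Psi(X)$. The matrix $A_+$ is symmetric in the $m_p+1$ points and dominates the average of $\Psi\Psi^\top$ over them. Exchangeability thus gives, for every fixed vector $z$,
\begin{align}
\E\,(z^\top A^{-1}\Psi(X))^2&\lesssim\E\,(z^\top A_+^{-1}\Psi(X))^2\le\E\,z^\top A_+^{-1}z\le\E\,z^\top A^{-1}z,\label{eq:loo}\\
\E\,\kappa(X,X)&\lesssim\E\,\Psi(X)^\top A_+^{-1}\Psi(X)\le\dim\Psi\lesssim k.\notag
\end{align}
Taking $z=z_v$ in \eqref{eq:loo} gives $\E\|Tg_v\|^2\lesssim\E S(v)\le\|g_v\|(\E\|Tg_v\|^2)^{1/2}$, so $\E\|Tg_v\|^2\lesssim\|g_v\|^2$. Since $\|Tg_v\|^2\le\|g_v\|^2\sum_i\|Tg_{v^i}\|^2$, item (b) follows from (a). Taking $z=\Psi(x)$ and integrating over $x$ gives $\E\iint\kappa^2d\mu\,d\mu\lesssim k$. This implies (c) and (d), because $Q_X\le\mu/p_0$, $P_y\le\mu$, and $|v|\lesssim1$ in (d).

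\medskip\noindent\emph{Sparse case.} Here $J=J_\sigma$, $d>4\alpha$ and $k>m_p$. Since $\sum_{C\in\mathcal D_j}a_C=3/\lambda_j$, \eqref{eq:coef} gives
\[
\theta^\top A\theta\lesssim|v|^24^{-J\alpha}\sum_js_j^{-1}\lesssim\sigma|v|^2\le\|g_v\|^2 .
\]
This proves (a). For the other items, note that
\[
|\kappa(x,x')|\lesssim\bar\kappa(x,x'):=\sum_Ca_C^{-1}1_C(x)1_C(x')\le\sum_j\lambda_j2^{jd}\lesssim k .
\]

(b) As $T$ is positive semidefinite, $\|Tg_v\|^2\le\|T\|_{\mathrm{op}}S(v)$. By the Schur test,
\[
\|T\|_{\mathrm{op}}\lesssim\sup_x\int\bar\kappa(x,\cdot)\,d\mu\le\sum_j\lambda_j\max_{C\in\mathcal D_j}\frac{\mu(C)}{2^{-jd}+\widehat\mu(C)} .
\]
If $\mu(C)\le8jd/m_p$, the ratio is at most $8jd\,2^{jd}/m_p$. For any other cube it is at most $2+2^{jd}\mu(C)1\{\widehat\mu(C)<\mu(C)/2\}$, and Chernoff's bound gives this event probability at most $e^{-jd}$. So the maximum has mean at most $3+8jd\,2^{jd}/m_p$. Consequently
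\[
\E\|T\|_{\mathrm{op}}\lesssim4^{J\alpha}+Jk/m_p\lesssim k/(\sigma m_p),
\]
where we used $J\lesssim4^{J\alpha}\asymp1/\sigma$ and $k>m_p$.

(c) Let $\widehat\pi$ be the frequency of an event of probability $\pi$ in $m'$ trials, and let $a>0$. For $N:=m'\widehat\pi$ we have $\E(N+1)^{-1}\le(m'\pi)^{-1}$ and $\E[(N+1)(N+2)]^{-1}\le(m'\pi)^{-2}$. Treating $N=0$ separately,
\begin{equation}\label{eq:binom}
\E\frac{\pi}{a+\widehat\pi}\le2+\frac{\pi\wedge(1/m')}{a},\qquad\E\frac{\pi^2}{(a+\widehat\pi)^2}\le6+\frac{\pi}{a^2m'} .
\end{equation}
Take $a=2^{-jd}$ and put $H_j:=\sum_{C\in\mathcal D_j}\mu(C)Q_X(C)\,\E(a+\widehat\mu(C)+\widehat Q(C))^{-2}$. If $m_q\ge m_p$, the independence of the pilot samples and the first bound in \eqref{eq:binom} give
\[
H_j\le\sum_{C\in\mathcal D_j}\Bigl(2+\frac{\mu(C)}a\Bigr)\Bigl(2+\frac1{am_q}\Bigr)=\frac3a\Bigl(2+\frac1{am_q}\Bigr).
\]
If $m_q<m_p$, then $Q_X\le\mu/p_0$ and the second bound give $H_j\lesssim a^{-1}+a^{-2}/m_p$. In both cases $H_j\lesssim2^{-(J-j)d}V^2$. By Minkowski's inequality and $d>4\alpha$,
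\begin{equation}\label{eq:HS}
\Bigl(\E\iint\bar\kappa^2\,d\mu\,dQ_X\Bigr)^{1/2}\le\sum_j\lambda_j\sqrt{H_j}\lesssim V\sum_js_j2^{-(J-j)(d/2-2\alpha)}\lesssim V .
\end{equation}

(d) The target pilot sample does not damp cubes that $Q_X$ misses, so $V_{yy'}$ may be much larger than $V$. The constraint $w+v\ge0$ compensates for this. Dyadic cubes are nested or disjoint, so $\bar\kappa^2(x,x')=\sum_C\gamma_C1_C(x)1_C(x')$ with
\[
\gamma_C:=a_C^{-1}\Bigl(a_C^{-1}+2\sum_{C'\supsetneq C}a_{C'}^{-1}\Bigr)\lesssim k/a_C .
\]
The seminorm $[\nu]:=(\sum_C\gamma_C\nu(C)^2)^{1/2}$ on signed measures is monotone on nonnegative measures, and $V_{yy'}^2\lesssim[P_y][P_{y'}]$. Since $1_C$ is an entry of $\Psi$ and $A$ is diagonal, $[g_v\mu]^2\lesssim kS(v)$. Also $[Q_X]^2\lesssim\iint\bar\kappa^2d\mu\,dQ_X$. From $w\ge0$ and $w+v\ge0$ we get $|v_y|P_y\le(g_{w+v}+g_w)\mu=g_v\mu+2Q_X$. Hence
\[
|v_yv_{y'}|V_{yy'}\lesssim|v|\max_{i}|v_i|[P_i]\le|v|\bigl([g_v\mu]+2[Q_X]\bigr),
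\]
and (d) follows from \eqref{eq:HS}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Consider one block and condition on its pilot samples. By \eqref{eq:shift}, the variables $\Delta:=\widehat U-U$, $\Delta':=\widehat U'-U$ and $\zeta:=\widehat t-Uw$ are centered, and they are independent. Put $\xi:=\Delta w-\zeta$ and $\xi':=\Delta'w-\zeta$. We claim that there is a variable $Z$ with conditional second moment $\lesssim1$ such that, for all $v,y,y'$,
\begin{align}
|\langle Uv,\Delta e_y\rangle|+|\langle Uv,\Delta'e_y\rangle|+|\langle Uv,\zeta\rangle|&\le Z\,\|Tg_v\|/\sqrt m,\label{eq:n1}\\
|\langle\Delta e_y,\xi'\rangle|+|\langle\Delta'e_y,\xi\rangle|&\le Z\sqrt\Gamma\,V/\sqrt{m_pm},\label{eq:n2}\\
|\langle\Delta e_y,\Delta'e_{y'}\rangle|&\le Z\,V_{yy'}/m_p.\label{eq:n3}
\end{align}
The terms in \eqref{eq:n1} are centered sample means of $(Tg_v)(X)1\{Y=y\}$ or of $(Tg_v)(X)$. Their variances are $\lesssim\|Tg_v\|^2/m$. The functions $Tg_v$ form a space of dimension at most $M$, so expanding in an orthonormal basis makes the bound uniform in $v$. For the other two bounds, recall that independent centered vectors satisfy $\E\langle G,G'\rangle^2=\operatorname{tr}(\operatorname{Cov}G\,\operatorname{Cov}G')$. Since $\sum_yw_y^2P_y\le Q_X/p_0$,
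\[
\operatorname{Cov}(\Delta e_y)\preceq\frac1{m_p}\int\Phi\Phi^\top dP_y,\qquad\operatorname{Cov}(\xi)\preceq\frac{1+1/p_0}{m}\int\Phi\Phi^\top dQ_X,
\]
and the same holds for $\Delta'$ and $\xi'$. With Lemma~\ref{lem:kernel}(c), this gives \eqref{eq:n2} and \eqref{eq:n3}.

Let $v:=\widehat w^\circ-w$ and $S:=S(v)$. The objective \eqref{eq:block} equals $\langle\widehat Uv+\xi,\widehat U'v+\xi'\rangle$ at $\widehat w^\circ$, and $\langle\xi,\xi'\rangle$ at the feasible point $w$. Comparing these values,
\[
S\le|\langle Uv,(\Delta+\Delta')\widehat w^\circ-2\zeta\rangle|+|\langle\Delta v,\xi'\rangle|+|\langle\Delta'v,\xi\rangle|+|\langle\Delta v,\Delta'v\rangle| .
\]
By \eqref{eq:n1}--\eqref{eq:n3} and Lemma~\ref{lem:kernel}(b),(d),
\[
S\lesssim Z\Bigl(\Gamma\sqrt{\frac{(1+k/(\sigma m_p))\,S}{m}}+\frac{\sqrt\Gamma\,V|v|}{\sqrt{m_pm}}+\frac{|v|\sqrt{\Gamma kS}}{m_p}\Bigr).
\]
In the middle term use $|v|^2\le\Gamma S/\sigma$, which follows from Lemma~\ref{lem:kernel}(a). In the last term use $|v|\lesssim1$. Since $m\,(m_p\vee m_q)=m_pm_q$ and $\sigma\le1$, we obtain $\sqrt S\lesssim Z\Gamma\sqrt\sigma\,\delta_k$, and hence $|v|\lesssim Z\Gamma^{3/2}\delta_k$.

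By Markov's inequality, $Z^2+\Gamma\lesssim u$ with probability at least $1-1/u$, and then $|v|\lesssim u^2\delta_k$. If a coordinate of the median violates this bound, then so do at least $B/2$ of the independent blocks. This has probability at most $2^Bu^{-B/2}$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:errQ}}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
By \eqref{eq:shift} and \eqref{eq:chain}, $\Ex_Q(\widetilde q)\le\sum_y\int\varphi(w_y\eta_y,\widetilde w_yf_y)\,d\mu$. Expanding the logarithm gives the identity
\[
\varphi(w_y\eta_y,\widetilde w_yf_y)=w_y\,\varphi(\eta_y,f_y)+\eta_y\,\varphi(w_y,\widetilde w_y)+(\widetilde w_y-w_y)(f_y-\eta_y).
\]
After summation and integration, the first term is at most $\Ex_P(f)/p_0$ and the second is at most $\sum_y\varphi(w_y,\widetilde w_y)$. By Pinsker's inequality, the third is at most $|\widetilde w-w|\sqrt{2\Ex_P(f)}\le\frac12|\widetilde w-w|^2+\Ex_P(f)$.
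\end{proof}

\subsection{Proofs Related to Section \ref{sec:ratesQ}}

\begin{proof}[Proof of Theorem~\ref{thm:upperQ}]
Let $E:=|\widehat w-w|$. If $m_pm_q=0$, then $\delta\asymp1$ and $E\lesssim\delta$. Otherwise $1\wedge\delta_k\asymp\delta$, and Proposition~\ref{prop:ratio} with $B=13$ gives $\PP(E>x\delta)\lesssim x^{-13/4}$. In both cases $\E(E+\delta)^3\lesssim\delta^3$.

Put $\widetilde w_y:=\widehat w_y+\delta\ge\delta$. Since $w_y\ge\tau$, we have $\tau+\delta\le\widetilde w_y+E\le\widetilde w_y(1+E/\delta)$. Therefore
\[
\varphi(w_y,\widetilde w_y)\le\frac{(E+\delta)^2}{\widetilde w_y}\le\frac{(E+\delta)^3}{\delta(\tau+\delta)},
\]
whose mean is $\lesssim\delta^2/(\tau+\delta)$. Also $\E|\widetilde w-w|^2\lesssim\delta^2\le2\delta^2/(\tau+\delta)$. Proposition~\ref{prop:transfer} and Theorem~\ref{thm:upperP} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerQ}]
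When $Q=P$, the target sample can be simulated from $\mu$. So Theorem~\ref{thm:lowerP} gives the lower bound $r(n_p)$, and it remains to prove the lower bound $\delta^2/(\tau+\delta)$. In this proof let
\[
k:=\lfloor\sigma^{-d/(2\alpha)}\rfloor,\qquad\rho:=1\wedge\frac{n_p\vee n_q}{k},\qquad\text{so that}\quad\delta^2\asymp1\wedge\Bigl(\frac1{\sigma n}\vee\frac{k}{\rho\sigma^2n_pn}\Bigr).
\]
Let $a:=c_2\sqrt\sigma$ with a large constant $c_2$. Taking $\sigma_0$ small ensures that $a\le1/4$ and that $k$ is large. We test $\theta_0:=2M\tau$ against $\theta_1:=\theta_0+c'\delta$, where $c'\le1/4$ is a small constant. Both values lie in $[0,\frac12]$.

\emph{Construction.} For $\theta\in\{\theta_0,\theta_1\}$, let $(b_1,b_2):=(1-\theta,-\theta)$ if $n_q\ge n_p$, and $(b_1,b_2):=(1,0)$ otherwise. Fix distinct points $z_0,z_3,\dots,z_M\in[\frac34,1]^d$, and points $x_1,\dots,x_k\in[0,\frac12]^d$ at mutual distance $\gtrsim k^{-1/d}$. Given pairs $(\pi_i,\varepsilon_i)\in\{(1/k,\pm1),(1/(\rho k),0)\}$, define a finite measure $\nu$ on $\mathcal X\times\mathcal Y$ by
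\[
\nu(z_0,\cdot)=\one,\qquad\nu(z_y,\cdot)=\one+e_y\ \ (y\ge3),\qquad\nu(x_i,\cdot)=\pi_i\,(1+a\varepsilon_ib_1,\,1+a\varepsilon_ib_2,\,1,\dots,1).
\]
Let $\omega:=(\theta,1-\theta,1,\dots,1)$. Let $P$ and $Q$ be the normalizations of $\nu(x,y)$ and $\omega_y\nu(x,y)$. They satisfy the label shift condition. Call the configuration \emph{good} if $\sum_i\pi_i\le150$ and at least $k/4$ of the $\varepsilon_i$ are nonzero.

\emph{Verification of the assumptions.} Extend $\eta$ to $\mathcal X$ by adding disjoint smooth bumps to the constant $\one/M$. The bumps at the $x_i$ have radius $\asymp k^{-1/d}$ and height $\lesssim a\lesssim k^{-\alpha/d}$, so smoothness holds for large $L$. We have $\eta_y\ge1/(2M)$ everywhere. This gives the small value bound, $p(y)\ge1/(2M)$ and $q(y)\ge\omega_y/(2M)\ge\tau$.

For a good configuration, the total mass of $\nu$ is $\asymp1$. Let $s^2:=v^\top\Sigma v$. The points $z_0,z_3,\dots,z_M$ give $|\one^\top v|\lesssim s$ and $|v_y|\lesssim s$ for $y\ge3$, hence $|v_1+v_2|\lesssim s$. The points $x_i$ with $\varepsilon_i\ne0$ have total mass $\gtrsim1$, so they give $a|b_1v_1+b_2v_2|\lesssim s$. Since $b_1v_1+b_2v_2=v_1+b_2(v_1+v_2)$, we obtain $a|v|\lesssim s$, with a constant free of $c_2$. For large $c_2$, every good configuration therefore lies in $\mathcal T(\sigma,\tau)$.

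\emph{Reduction to testing.} We have $q(1|z_0)=\theta/(M-1)$, and $Q_X(\{z_0\})\gtrsim1$ for good configurations. Consider the test that selects the $\theta_j$ for which $(\theta_j/(M-1))^{1/2}$ is closest to $\widehat f_1(z_0)^{1/2}$. Whenever it errs on a good configuration,
\[
\Ex_Q(\widehat f)\gtrsim(\sqrt{\theta_1}-\sqrt{\theta_0})^2\gtrsim\delta^2/(\tau+\delta).
\]
Suppose that we observe independent Poisson counts, with means $200n_p\nu(x,y)$ for the source and $200n_q\sum_y\omega_y\nu(x,y)$ for the target. By Chebyshev's inequality, the two totals are at least $n_p$ and $n_q$ with probability at least $0.98$. Listing the observations in random order then provides i.i.d.\ samples of the required sizes.

Below we give a prior under which the configuration is good with probability at least $0.98$, and the laws of the counts under $\theta_0$ and $\theta_1$ have squared Hellinger distance $\lesssim c'^2$. For small $c'$ their total variation distance is at most $0.1$. Every test then errs with probability at least $0.45$ under one of the two hypotheses. Hence the test above errs with probability at least $0.4$ for some good configuration, which proves the theorem.

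\emph{The distance between the hypotheses.} The counts at $z_0,z_3,\dots,z_M$ have the same law under both hypotheses. The $M+1$ counts at $x_i$ have means $k\pi_i\lambda_r(1+a\varepsilon_ib_r(\theta))$, $r\in[M+1]$, where
\[
\lambda:=\frac{200}k\bigl(n_p,\dots,n_p,(M-1)n_q\bigr),\qquad b(\theta):=\Bigl(b_1,b_2,0,\dots,0,\frac{\theta+b_2}{M-1}\Bigr).
\]
If $n_q\ge n_p$, the last entry of $b(\theta)$ vanishes. Otherwise it is the only entry that depends on $\theta$. In both cases
\begin{equation}\label{eq:sizes}
\sum_r\lambda_rb_r(\theta)^2\lesssim\frac{n_p}k,\qquad\sum_r\lambda_r\bigl(b_r(\theta_1)-b_r(\theta_0)\bigr)^2\lesssim\frac{c'^2\delta^2n}k .
\end{equation}

\emph{Case 1: $\rho\sigma n_p\ge k$.} Then $\delta^2\lesssim1/(\sigma n)$. Take $(\pi_i,\varepsilon_i)=(1/k,1)$ for all $i$. The squared Hellinger distance between Poisson laws with means $x$ and $x'$ is at most $(\sqrt x-\sqrt{x'})^2$. By subadditivity and \eqref{eq:sizes}, the total is $\lesssim a^2c'^2\delta^2n\lesssim c'^2$.

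\emph{Case 2: $\rho\sigma n_p<k$.} Then $\delta^2\lesssim k/(\rho\sigma^2n_pn)$. Draw the pairs $(\pi_i,\varepsilon_i)$ independently, giving probability $\rho/2$ to $(1/(\rho k),0)$ and equal probabilities to the other two values. We have $\E\sum_i\pi_i\le3/2$ and $\PP(\varepsilon_i\ne0)\ge1/2$. For large $k$, Markov's and Hoeffding's inequalities show that the configuration is good with probability at least $0.98$.

Write $\mathrm{Poi}(x)$ for the product Poisson law with mean vector $x$. Under $\theta_j$, the count vectors at the $x_i$ are i.i.d.\ with law $\frac\rho2\Pi+(1-\frac\rho2)G_j$, where
\[
\Pi:=\mathrm{Poi}(\lambda/\rho),\qquad G_j:=\frac12\sum_{\varepsilon=\pm1}\mathrm{Poi}\bigl((\lambda_r(1+a\varepsilon b_r(\theta_j)))_r\bigr).
\]
The squared Hellinger distance at one point is thus at most $(2/\rho)\sum(G_0-G_1)^2/\Pi$, where the sum runs over count vectors. Summing the exponential series shows that
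\[
\sum\frac{\mathrm{Poi}(x)\,\mathrm{Poi}(x')}{\mathrm{Poi}(z)}=\exp\sum_r\frac{(x_r-z_r)(x'_r-z_r)}{z_r}.
\]
Put $u_j:=(a\sqrt{\rho\lambda_r}\,b_r(\theta_j))_r$ and $\gamma:=((1-\rho)\sqrt{\lambda_r/\rho})_r$. Then $\sum G_jG_{j'}/\Pi=\Xi(u_j,u_{j'})$, where
\[
\Xi(u,u'):=\frac14\sum_{\varepsilon,\varepsilon'=\pm1}\exp\langle\varepsilon u-\gamma,\varepsilon'u'-\gamma\rangle .
\]
The definition of $\rho$ gives $|\gamma|\lesssim1$, and \eqref{eq:sizes} gives $|u_j|^2\lesssim\rho\sigma n_p/k\le1$. The smooth function $\Xi$ is even in each argument. So the mixed derivative $\partial_u\partial_{u'}\Xi$ vanishes when $u=0$ or $u'=0$, and is $O(|u||u'|)$ on bounded sets. Integrating it along the segment from $u_0$ to $u_1$ in both arguments,
\begin{align*}
\sum\frac{(G_0-G_1)^2}{\Pi}&=\Xi(u_0,u_0)-2\Xi(u_0,u_1)+\Xi(u_1,u_1)\\
&\lesssim\max_j|u_j|^2\,|u_1-u_0|^2\lesssim\frac{\rho\sigma n_p}{k}\cdot\frac{\rho\sigma c'^2\delta^2n}{k}.
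\end{align*}
Over the $k$ points, the squared Hellinger distance is $\lesssim c'^2\delta^2\rho\sigma^2n_pn/k\lesssim c'^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
In this proof constants may depend on $(P,Q)$. On a cube $C$ of Section~\ref{sec:etahat}, let $\check\eta_y:=(N_{C,y}+1)/(N_C+M)$, where $N_{C,y}$ counts the source points in $C$ with label $y$ and $N_C:=\sum_yN_{C,y}$. With $\bar\eta_C$ the $\mu$-average of $\eta$ on $C$,
\[
\Ex_P(\check\eta)=\sum_C\int_C\KL(\eta\|\bar\eta_C)\,d\mu+\sum_C\mu(C)\,\KL(\bar\eta_C\|\check\eta|_C).
\]
Since $\ell=0$, the first sum equals $\inf_{f\in\mathcal F}\Ex_P(f)$, which is $\lesssim r(n_p)$ by Proposition~\ref{prop:approx}. By the chain rule, the second sum is at most the KL error of the add-one estimator of the joint law of $Y$ and the cube containing $X$.

We now use \cite[Theorem~1]{Mou}. For $N\ge12$ samples on $K\ge2$ symbols and $\epsilon\in(e^{-N/6},e^{-2})$, it states that the add-one estimator has KL error at most $110000\,(K+\log(1/\epsilon)\log\log(1/\epsilon))/N$ with probability at least $1-4\epsilon$. Take $K=Mh^{-d}$, which grows polynomially in $n_p$, and $\epsilon=1/(8n_p)$. By \eqref{eq:balance}, $\Ex_P(\check\eta)\lesssim r(n_p)$ with probability at least $1-1/(2n_p)$.

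Compute $\widehat w$ with the largest $J$ such that $2^{Jd}\le\sqrt{n_p}$ and the smallest odd $B\ge t$. Let $\sigma:=\lambda_{\min}(\Sigma)$. For large $n$ we have $J\ge J_\sigma$ and $k\le m_p$, so $\delta_k^2\lesssim t/n$. Proposition~\ref{prop:ratio} with $u=4e^2$ gives $|\widehat w-w|^2\lesssim t/n$ with probability at least $1-e^{-t}$.

Set $\widetilde w_y:=\widehat w_y$ if $\widehat w_y>n^{-1/4}$, and $\widetilde w_y:=1/n$ otherwise. On the last event and for large $n$, the second case occurs exactly when $w_y=0$. Then $\varphi(w_y,\widetilde w_y)=1/n$ if $w_y=0$, and $\varphi(w_y,\widetilde w_y)\lesssim t/n$ if $w_y>0$. For $\check q(y|x)\propto\widetilde w_y\check\eta_y(x)$, Proposition~\ref{prop:transfer} yields $\Ex_Q(\check q)\lesssim r(n_p)+t/n$. Finally $t/n_p\le\log(2n_p)/n_p\lesssim r(n_p)$, which gives the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The minimax excess CE risk of label shift adaptation is of order $r(n_p)+\delta^2/(\tau+\delta)$, for every smoothness and without density assumptions. The rate separates the cost of learning the source from the cost of the shift, and it shows how the latter grows when classes are nearly dependent or rare. The number of classes is fixed throughout, and the uniformly optimal predictor is tuned with $\alpha$, $\beta$, $\sigma$, $L$ and $p_0$. We do not address the sharp dependence on $M$, adaptation to these parameters, or whether CPMKM itself attains the exact rate for fixed $\sigma,\tau>0$.

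\end{document}
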